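\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{thA}{Theorem A}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\CC}{\mathbb{C}}
\newcommand{\Sph}{\widehat{\mathbb{C}}}

\begin{document}

\centerline{\textbf{The Skitovich--Darmois theorem for birational statistics}}
\centerline{\textbf{of complex random variables with densities}}

\bigskip

\begin{quote}\small
Let $\xi_1,\dots,\xi_n$ be independent complex random variables having densities, and let $F$ be a birational map of $\CC^n$ such that the components of $F(\xi_1,\dots,\xi_n)$ are again independent. Suppose that some component of $F$ involves both $\xi_1$ and another variable. We prove the following statements. $1$.~Either $\xi_1$ is a M\"obius image of a Gaussian random variable, or it is the conformal image of a point uniformly distributed on the surface of a convex polyhedron (possibly a doubly covered polygon). $2$.~Every such distribution occurs for suitable $n$ and $F$. $3$.~For a polyhedron with $r\ge5$ vertices and rationally independent curvatures, the least possible $n$ is $r-1$. The densities are not assumed to be positive or continuous. An analogue of the Heyde theorem follows.
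\end{quote}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}

Let $\xi$ be a complex random variable. By a density of $\xi$ we always mean a density with respect to planar Lebesgue measure. We call $\xi$ Gaussian if it is Gaussian in the wide sense, that is, if $(\operatorname{Re}\xi,\operatorname{Im}\xi)$ is a Gaussian vector. The Skitovich--Darmois theorem \cite[\S\,3.1]{KLR} has the following complex form \cite[Theorem 4]{EK}, which contains the real one.

\begin{thA}
Let $\xi_1,\dots,\xi_n$ be independent complex random variables and let $\alpha_j,\beta_j\in\CC$. If $\sum\alpha_j\xi_j$ and $\sum\beta_j\xi_j$ are independent, then each $\xi_j$ with $\alpha_j\beta_j\ne0$ is Gaussian.
\end{thA}

Feldman \cite{Fe} showed that independence also restricts the coefficients: if $\alpha$ is not real, then $\xi_1+\xi_2$ and $\xi_1+\alpha\xi_2$ can be independent only for degenerate $\xi_j$. We shall see that this obstruction has an infinitesimal version, and that it allows one to replace linear forms by the components of an arbitrary birational map. Recall that a map $F=(F_1,\dots,F_n)$ of $\CC^n$ is \emph{birational} if it is rational and has a rational inverse. For $n=1$ these are the M\"obius transformations of the Riemann sphere $\Sph$.

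For real random variables, birational maps preserving independence have a long history. Particular maps characterize the gamma \cite{Lu}, generalized inverse Gaussian \cite{LW}, beta \cite{SW} and Kummer \cite{KV} distributions. Sasada and Uozumi \cite{SU} derived most of the known examples in two variables from quadrirational Yang--Baxter maps, and Gyotoku \cite{Gy} related the problem in two variables to planar webs. For examples in more variables see \cite{GSW}. On the other hand, if general nonlinear maps are allowed, preservation of independence puts essentially no restriction on the densities \cite{HP,BBS}. It is natural to ask for the list of all distributions that arise from birational maps, with no restriction on the degree or on the number of variables. We obtain this list for complex random variables with densities.

Two classes of distributions appear. A random variable is \emph{M\"obius--Gaussian} if it is the image under a M\"obius transformation of a Gaussian random variable having a density. It is \emph{polyhedral} if there are distinct points $a_1,\dots,a_r\in\Sph$, called the vertices, and exponents $\theta_1,\dots,\theta_r$ such that its density is
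\begin{equation}\label{poly}
p(z)=C\prod_{a_k\ne\infty}|z-a_k|^{-2\theta_k},\qquad 0<\theta_k<1,\quad \theta_1+\dots+\theta_r=2 .
\end{equation}
Necessarily $r\ge3$. A M\"obius transformation moves the vertices and keeps the exponents. The metric $p(z)|dz|^2$ is flat, with a cone point of curvature $2\pi\theta_k$ at $a_k$. By Alexandrov's theorem \cite{Al} and the description of flat metrics in \cite{Tr}, the distributions (\ref{poly}) are exactly the images of the normalized areas of convex polyhedral surfaces under conformal maps onto $\Sph$. Doubly covered polygons are counted as polyhedra here. This explains the name, but it is not used in the proofs.

We say that $F$ \emph{mixes} the variable $z_j$ if some component $F_i$ depends both on $z_j$ and on another variable. We call $F$ \emph{irreducible} if $n\ge2$ and there is no $k$, $0<k<n$, for which some $k$ components together depend on only $k$ variables. The main results are the next two theorems.

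\begin{theorem}\label{th1}
Let $\xi_1,\dots,\xi_n$ be independent complex random variables having densities, and let $F$ be a birational map of $\CC^n$. Suppose that $\eta_i=F_i(\xi_1,\dots,\xi_n)$, $i=1,\dots,n$, are independent. Then, after the variables and the components are renumbered, $F$ is a direct product of M\"obius transformations of single variables and of irreducible birational maps. For the $\xi_j$ and $\eta_i$ belonging to any one irreducible factor, one of the following holds.

$1$. They are all M\"obius--Gaussian, and the factor becomes linear after M\"obius changes of its variables and components.

$2$. They are all polyhedral. Moreover, either some $\xi_j$ has exactly three vertices, or each $\xi_j$ has exactly four.
\end{theorem}

\begin{theorem}\label{th2}
Let $\mu$ be a polyhedral distribution with $r$ vertices. Then for some $n\le r$ there are independent random variables $\xi_1,\dots,\xi_n$ and a birational involution $F$ of $\CC^n$ with the following properties: $\xi_1$ has distribution $\mu$, the other $\xi_j$ are polyhedral with three vertices, $F$ mixes $z_1$, and $F$ preserves the distribution of $(\xi_1,\dots,\xi_n)$.
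\end{theorem}

The sum and the difference of two independent identically distributed Gaussian random variables are independent. We therefore obtain an exact characterization.

\begin{corollary}\label{cor}
Let $\mu$ be a distribution on $\CC$ having a density. The following conditions are equivalent.

$(i)$ For some $n$ there are independent $\xi_1,\dots,\xi_n$ with densities and a birational map $F$ mixing $z_1$, such that $\xi_1$ has distribution $\mu$ and the components of $F(\xi_1,\dots,\xi_n)$ are independent.

$(ii)$ The distribution $\mu$ is M\"obius--Gaussian or polyhedral.
\end{corollary}

The real examples above show that the existence of densities cannot be omitted. In Section \ref{s4} we find the least $n$ in $(i)$ for polyhedral distributions with rationally independent exponents. Section \ref{s5} treats the Heyde theorem. We do not classify the maps that occur in case~2 of Theorem \ref{th1}.

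\section{Proof of Theorem \ref{th1}}

The word ``generic'' means ``outside a proper algebraic subset''. A birational map is a biholomorphism between two nonempty Zariski open sets, and such sets are connected and have full measure. Hence the $\eta_i$ have densities. Let $p_j$ and $q_i$ be finite Borel versions of the densities of $\xi_j$ and $\eta_i$. Put $M_{ij}=\partial F_i/\partial z_j$ and $J=\det M$. The hypothesis of the theorem says that
\begin{equation}\label{eq}
\prod_{j=1}^np_j(z_j)=|J(z)|^2\prod_{i=1}^nq_i(F_i(z))\quad\text{almost everywhere.}
\end{equation}
It is preserved by M\"obius changes of the individual $z_j$ and $w_i=F_i(z)$, and by passing to $F^{-1}$ with $p$ and $q$ interchanged.

If $n\ge 2$ and $F$ is not irreducible, then after renumbering
\begin{equation}\label{tri}
F(t,z)=(F^0(t),G(t,z)),\qquad t\in\CC^k,\quad z\in\CC^{n-k},\quad 0<k<n .
\end{equation}
The coordinates of $t$ are algebraic over the field $\CC(F^0)$ and belong to its purely transcendental extension $\CC(F^0,G)$. So they belong to $\CC(F^0)$. Thus $F^0$ is birational, $G(t,\cdot)$ is birational for generic $t$, and $F^{-1}$ also has the form (\ref{tri}). In particular, the inverse of an irreducible map is irreducible.

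Call an invertible matrix of order $n\ge2$ irreducible if for $0<k<n$ no $k$ rows have all their nonzero entries in $k$ columns. Each row and each column of such a matrix has at least two nonzero entries. If $F$ is irreducible, so is $M(z)$ for generic $z$. The irreducible case of the theorem is settled in four lemmas.

\begin{lemma}\label{le1}
Let $M$ be irreducible, let $M'$ be invertible, and let $R=\operatorname{diag}(\rho_j)$ and $\tilde R=\operatorname{diag}(\tilde\rho_i)$ satisfy $R=M^{T}\tilde RM'$. Then $R$ and $\tilde R$ are both zero or both invertible.
\end{lemma}

{\bf Proof}. The matrices $R$ and $\tilde R$ have the same rank $k$. The equality $R(M')^{-1}=M^T\tilde R$ gives $M_{ij}=0$ whenever $\tilde\rho_i\ne0$ and $\rho_j=0$. Hence $k=0$ or $k=n$. $\Box$

\medskip

The next proof uses standard methods of the regularity theory of functional equations (see \cite{Ja}).

\begin{lemma}\label{le2}
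Let $F$ be irreducible and let probability densities $p_j$, $q_i$ satisfy $(\ref{eq})$. Then each of them has a version which is positive and infinitely differentiable outside a finite set.
\end{lemma}

{\bf Proof}. Write $z=(x,y)$ with $x=z_1$. No component of $F$ depends on $x$ alone. Hence there is a nonempty Zariski open set $\Omega$ on which $F$ is holomorphic, $J\ne0$, and $d_yF_i\ne0$ for all $i$. Its projection $U$ to the $x$-axis has finite complement. Let $Y$ be the set of $y$ with $\prod_{j\ge2}p_j(z_j)>0$. For $y\in Y$ put
$$
S(x,y)=|J(x,y)|^2\prod_iq_i(F_i(x,y))\Big/\prod_{j\ge2}p_j(z_j).
$$

Given $a\in U$, choose a compact set $K\subset Y$ of positive measure and a closed disc $B$ centred at $a$ with $B\times K\subset\Omega$. Near each point of $B\times K$ the function $F_i$ can replace one of the coordinates of $y$. Therefore the images of Lebesgue measure on $K$ under the maps $F_i(x,\cdot)$, $x\in B$, have uniformly bounded densities and supports. By Lusin's theorem, for any finite Borel function $\varphi$ the map $x\mapsto\varphi(F_i(x,\cdot))$ is continuous on $B$ for convergence in measure on $K$. Taking for $\varphi$ the function $q_i$ and the indicator of $\{q_i>0\}$, we see that both $S(x,\cdot)$ and the indicator of $\{S(x,\cdot)>0\}$ are continuous in this sense.

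For almost every $x$, the function $S(x,\cdot)$ equals the constant $p_1(x)$ almost everywhere on $K$. It follows that $S(x,\cdot)$ is almost everywhere constant for every $x\in B$, and that both this constant and the indicator of its positivity are continuous in $x$. So $p_1$ has a continuous version on $U$ whose zero set is open and closed. Since $U$ is connected, this version is positive. The same applies to every $p_j$ and, by passing to $F^{-1}$, to every $q_i$.

After shrinking $\Omega$, we may take logarithms in (\ref{eq}) at each of its points. Let $(a,y_0)\in\Omega$. Multiply the resulting equality by a smooth function $\chi(y)$ with integral $1$, supported near $y_0$, and integrate in $y$. Each integral $\int\chi(y)\log q_i(F_i(x,y))\,dy$ is smooth in $x$ near $a$, as one sees by making $F_i$ one of the integration variables. Hence $\log p_1$ is smooth near $a$. The other densities are treated in the same way. $\Box$

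\begin{lemma}\label{le3}
Under the assumptions of Lemma $\ref{le2}$ one of the following holds.

$(a)$ After M\"obius changes of the variables and the components, $F$ is linear and all $p_j$, $q_i$ are Gaussian densities.

$(b)$ All the functions $\log p_j$, $\log q_i$ are harmonic outside finite sets.
\end{lemma}

{\bf Proof}. Put $\rho_j=\partial\bar\partial\log p_j$ and $\tilde\rho_i=\partial\bar\partial\log q_i$. These functions are real. Since $\log|J|^2$ is pluriharmonic, applying $\partial^2/\partial z_j\partial\bar z_k$ to the logarithm of (\ref{eq}) gives, at generic points,
$$
\operatorname{diag}(\rho_j(z_j))=M^T\operatorname{diag}(\tilde\rho_i(F_i(z)))\,\overline M .
$$
Suppose that $(b)$ fails. By Lemma \ref{le1} there is a small polydisc on which none of the functions $\rho_j$, $\tilde\rho_i(F_i)$ vanishes, and each $M_{ij}$ is either identically zero or free of zeros.

Put $N=M^{-1}$. Then $\rho_j\overline{N_{ji}}=\tilde\rho_iM_{ij}$, so the holomorphic function $M_{ij}N_{ji}$ is real. It is therefore a constant $\lambda_{ij}$, and
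\begin{equation}\label{real}
\tilde\rho_i(F_i)\,|M_{ij}|^2=\lambda_{ij}\,\rho_j(z_j).
\end{equation}
Given $i$, choose $j\ne k$ with $M_{ij}M_{ik}\ne0$. Take the logarithm of the modulus in (\ref{real}) and apply the Laplacian in $z_k$. We find that $\log|\tilde\rho_i|$ is harmonic. By (\ref{real}), all $\log|\rho_j|$ are then harmonic too. So locally $|\rho_j|=|\gamma_j|^2$ and $|\tilde\rho_i|=|\delta_i|^2$ with holomorphic $\gamma_j$ and $\delta_i$. By (\ref{real}) the holomorphic function $\delta_i(F_i)M_{ij}/\gamma_j$ has constant modulus, and hence is a constant $A_{ij}$. Thus
\begin{equation}\label{forms}
\delta_i(F_i)\,dF_i=\sum_jA_{ij}\,\gamma_j(z_j)\,dz_j,\qquad i=1,\dots,n,
\end{equation}
where the matrix $A$ is irreducible. Given $j$, choose $i$ and $k\ne j$ with $A_{ij}A_{ik}\ne0$. The ratio $\gamma_j(z_j)/\gamma_k(z_k)$ is a constant multiple of $M_{ij}/M_{ik}$, so $\gamma_j$ is rational. Composing $\delta_i(F_i)=A_{ij}\gamma_j/M_{ij}$ with $F^{-1}$ shows that $\delta_i$ is rational. Hence (\ref{forms}) is an identity between rational forms.

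A nonzero rational $1$-form on $\Sph$ has two more poles than zeros, counted with multiplicity. After M\"obius changes we may assume that $\infty$ is a pole of each of the forms $\gamma_jdz_j$ and $\delta_idw_i$. Let $X_j\subset\CC$ and $Y_i\subset\CC$ be the complements of their sets of poles, and put $X=\prod X_j$, $Y=\prod Y_i$. If $F_i$ were equal to a pole of $\delta_idw_i$ along a hypersurface meeting $X$, the left side of (\ref{forms}) would have a pole along this hypersurface, while the right side is holomorphic on $X$. So $F_i$ is regular on $X$ and takes values in $Y_i$. The same reasoning applies to $F^{-1}$. Thus $F$ is a biholomorphism of $X$ onto $Y$.

If $\delta_i(b)=0$ for some $b\in Y_i$, then by (\ref{forms}) two functions $\gamma_j(z_j)$, $\gamma_k(z_k)$, $j\ne k$, vanish on the hypersurface $\{F_i=b\}$. This is impossible, since their common zeros have codimension $2$. So the forms $\delta_idw_i$, and by symmetry $\gamma_jdz_j$, have no zeros. After translations each of them is a constant multiple of $dz$ or of $dz/z$, and the corresponding factor of $X$ or $Y$ is $\CC$ or $\CC\setminus\{0\}$.

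Comparing fundamental groups, we see that $X$ and $Y$ have the same number $k$ of factors $\CC\setminus\{0\}$. A regular function without zeros on $X$ is a constant multiple of a Laurent monomial in the corresponding $k$ variables. Since $F$ is irreducible, $k=0$ or $k=n$.

Suppose that $k=n$. Then $\log|\eta_i|=c_i+\sum_jm_{ij}\log|\xi_j|$, where $(m_{ij})$ is an irreducible integer matrix with determinant $\pm1$. By Theorem A the $\log|\xi_j|$ are Gaussian, with variances $\sigma_j^2>0$. The covariance matrix of the $\log|\eta_i|$ is diagonal, and computing its determinant in two ways gives
$$
\prod_i\sum_jm_{ij}^2\sigma_j^2=\prod_j\sigma_j^2 .
$$
There is a permutation $\pi$ with all $m_{i\pi(i)}\ne0$, and every row has a second nonzero entry. So the $i$th factor on the left exceeds $\sigma_{\pi(i)}^2$, a contradiction. Hence $k=0$. Then $F$ is affine by (\ref{forms}), and Theorem A gives $(a)$. $\Box$

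\begin{remark}
For $F=(z_1+z_2,z_1+\alpha z_2)$, $\alpha\ne1$, we have $M_{11}N_{11}=\alpha/(\alpha-1)$. The fact that the products $M_{ij}N_{ji}$ are real is thus the infinitesimal form of the obstruction found in \cite{Fe}.
\end{remark}

\begin{lemma}\label{le4}
In case $(b)$ of Lemma $\ref{le3}$ all $p_j$, $q_i$ are polyhedral. Either some $p_j$ has three vertices, or each $p_j$ has four.
\end{lemma}

{\bf Proof}. Let $p$ be one of the densities, and let $\log p$ be harmonic outside a nonempty finite set $\{a_k\}\subset\CC$. Then $p$ is subharmonic there, and the mean value inequality gives $p(z)\le\pi^{-1}\operatorname{dist}(z,\{a_k\})^{-2}$. By B\^ocher's theorem there are real $\theta_k$ such that $\log p+2\sum\theta_k\log|z-a_k|$ is harmonic on $\CC$. This function is bounded above by a multiple of $\log(2+|z|)$, so it is constant. Assign to $\infty$ the exponent $2-\sum\theta_k$, and discard the points with exponent zero. Since $p$ is integrable, all exponents are less than $1$. We must show that they are positive. After M\"obius changes we assume that all the remaining points are finite, so that each density is of order $|z|^{-4}$ at infinity.

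We construct new solutions of (\ref{eq}) from Bergman kernels. Let $\varepsilon=\pm1$. Denote by $H_j$ the space of rational functions of one variable that are square integrable with weight $p_j^{\varepsilon}$. It has finite dimension, since the location and the order of the poles are restricted. Let $H$ be the space of rational functions on $\CC^n$ that are square integrable with weight $\prod p_j^\varepsilon$. If $\varphi\in H$, then $\varphi(\cdot,y)\in H_1$ for almost all $y$. Its coefficients in an orthonormal basis of $H_1$ are square integrable in $y$. They are also rational, being linear combinations of the values $\varphi(x,y)$ at finitely many generic points $x$. By induction, $H=H_1\otimes\dots\otimes H_n$.

Define $\tilde H_i$ and $\tilde H$ in the same way from the $q_i$. By (\ref{eq}), the map $\varphi\mapsto J^{1-\varepsilon}\cdot(\varphi\circ F)$ is a unitary operator from $\tilde H$ onto $H$. Suppose that all $H_j$ are nonzero. Put $K_j=\sum_l|\varphi_{jl}|^2$, where $(\varphi_{jl})_l$ is an orthonormal basis of $H_j$, and define $\tilde K_i$ similarly. Such sums do not depend on the orthonormal basis. Applying this fact to $H$, we obtain
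$$
\prod_jK_j(z_j)=|J|^{2-2\varepsilon}\prod_i\tilde K_i(F_i).
$$
Hence the probability densities $K_jp_j^\varepsilon/\dim H_j$ and $\tilde K_iq_i^\varepsilon/\dim\tilde H_i$ also satisfy (\ref{eq}). They are not M\"obius--Gaussian, because they do not vanish to infinite order at any point of $\Sph$. By Lemma \ref{le3}, each $\log K_j$ is harmonic outside a finite set. But
$$
\partial\bar\partial\log K_j=K_j^{-2}\sum_{l<m}|\varphi_{jl}\varphi_{jm}'-\varphi_{jm}\varphi_{jl}'|^2 .
$$
We conclude that \emph{if all $H_j$ are nonzero, then they are all one-dimensional}.

Take $\varepsilon=1$. Each $H_j$ contains the constants. If $p_j$ had a negative exponent at a point $a$, then $H_j$ would also contain $1/(z-a)$. So all $p_j$, and by symmetry all $q_i$, are polyhedral.

Now take $\varepsilon=-1$, and let $r_j$ be the number of vertices of $p_j$. The space $H_j$ consists of the rational functions that have at most simple poles at the vertices, have no other poles, and are $O(|z|^{-4})$ at infinity. Thus $\dim H_j=r_j-3$, which gives the last assertion. $\Box$

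\medskip

{\bf Proof of Theorem \ref{th1}}. We use induction on $n$. The case $n=1$ is trivial, and Lemmas \ref{le3} and \ref{le4} cover irreducible $F$. Otherwise write $F$ in the form (\ref{tri}) with $k$ as large as possible, and put $m=n-k$. Then either $m=1$, or $G(t,\cdot)$ is irreducible for generic $t$. It suffices to prove that $G$ does not depend on $t$, for then the induction hypothesis applies to $F^0$ and $G$.

Split the random vector as $(\xi',\xi'')$ according to (\ref{tri}). Since $F^0$ is birational, $G(\xi',\xi'')$ is independent of $\xi'$. So there is a set $E\subset\CC^k$ of positive measure, consisting of generic points, such that $G(t,\xi'')$ has the distribution of $G(\xi',\xi'')$ for all $t\in E$. From now on $p_1,\dots,p_m$ and $q_1,\dots,q_m$ denote the densities of the components of $\xi''$ and $G(\xi',\xi'')$. We shall use the fact that a real analytic function on a connected open set is zero if it vanishes on a set of positive measure.

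Let $m=1$. Fix $t_0\in E$. For $t\in E$ the M\"obius transformations $T_t=G(t_0,\cdot)^{-1}\circ G(t,\cdot)$ preserve a distribution without atoms. The stabilizer of such a distribution is compact, because a sequence of M\"obius transformations leaving every compact set has a subsequence that converges to a constant outside one point. After a conjugation we may therefore assume that these $T_t$ are rotations of the sphere. Then $\overline{T_t(z)}=-1/T_t(-1/\bar z)$ for $t\in E$, and hence identically. One side is antiholomorphic in $t$ and the other is holomorphic, so $T_t$ does not depend on $t$.

Let $m\ge2$. By Lemmas \ref{le3} and \ref{le4}, after M\"obius changes the $p_j$, $q_i$ are either all Gaussian or all polyhedral. In both cases their logarithms are real analytic outside finite sets. Hence the equality
\begin{equation}\label{param}
\prod_jp_j(z_j)=|\det\partial_zG(t,z)|^2\prod_iq_i(G_i(t,z)),
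\end{equation}
which holds for $t\in E$, holds for all generic $(t,z)$. Let $\tau$ be one of the coordinates of $t$. In the Gaussian case, the Laplacian in $\tau$ of the logarithm of (\ref{param}) gives $\sum\tilde\rho_i|\partial_\tau G_i|^2=0$ with negative constants $\tilde\rho_i$. So $\partial_\tau G=0$.

In the polyhedral case put $v=(\partial_zG)^{-1}\partial_\tau G$. Fix $j$. We shall show that the rational function $v_j$ is zero. Let $\nabla$ be the gradient in $z$ with $\partial/\partial z_j$ replaced by $\partial_\tau$, and let $W$ be the determinant with rows $q_i(G_i)^{1/2}\nabla G_i$. By Cramer's rule and (\ref{param}),
\begin{equation}\label{cramer}
|v_j|^2\prod_lp_l(z_l)=|W|^2 .
\end{equation}
The quantities $p_j|v_j|^2$ and $|W|$ are unaffected by holomorphic changes of the coordinate $z_j$ and of the coordinates on the target spheres. So we may estimate them in local coordinates.

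Let $\Sigma\subset\CC^{n-1}\times\Sph$ be the hypersurface on which $z_j$ is a vertex of $p_j$, or some $G_i$ is a vertex of $q_i$. Fix generic values of all the variables except $z_j$. We obtain a line $\Lambda\cong\Sph$ that avoids the points of indeterminacy of the $G_i$ and meets $\Sigma$ transversally at smooth points. The function $W$ is bounded near each point of $\Lambda\setminus\Sigma$.

Let $b\in\Lambda\cap\Sigma$, and let $s=0$ be a reduced local equation of $\Sigma$ at $b$. If $G_i(b)$ is not a vertex of $q_i$, the $i$th row of $W$ is bounded near $b$. If it is a vertex with exponent $\theta$, then in a coordinate centred at this vertex $G_i=s^dh$, where $d\ge1$ and $h(b)\ne0$. The $i$th row is then a bounded scalar multiple of
$$
|s|^{d(1-\theta)}\Big(d\,\frac{\nabla s}{s}+\frac{\nabla h}{h}\Big).
$$
Determinants with two rows equal to $\nabla s$ vanish, so $W=O(|s|^{\epsilon-1})$ for some $\epsilon>0$. If $b$ is not a vertex of $p_j$, this estimate and (\ref{cramer}) show that the rational vector field $v_j\,\partial/\partial z_j$ on $\Lambda$ has no pole at $b$. If $b$ is a vertex of $p_j$, we can take $s$ to be a function of $z_j$ alone. Then $\nabla s=0$ and $W$ is bounded. Since $p_j$ tends to infinity at $b$, the vector field vanishes there.

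So $v_j\,\partial/\partial z_j$ is a holomorphic vector field on $\Sph$ with at least three zeros, and it must be zero. Hence $v=0$ and $\partial_\tau G=0$. $\Box$

\section{Proof of Theorem \ref{th2}}\label{s3}

For $s,t>0$ with $s+t<1$, let $B(s,t)$ be the distribution on $\CC$ with density proportional to $|y|^{2s-2}|1-y|^{2t-2}$. It is polyhedral, with vertices $0,1,\infty$ and exponents $1-s$, $1-t$, $s+t$. The following lemma is a probabilistic counterpart of the merging of cone points of a polyhedron \cite{Al,Th}. The computation behind it is the classical M\"obius covariance of the complex beta integral (cf.\ \cite{DF}). Related properties of real beta variables can be found in \cite{KV,SW}.

\begin{lemma}\label{le5}
Let $x$ be a polyhedral random variable all of whose vertices are finite, and let $a,b$ be two of them, with exponents $\theta_a,\theta_b$. Let $0<s\le\theta_a$, $0<t\le\theta_b$ and $s+t<1$. Let $y$ be independent of $x$ and have distribution $B(s,t)$. Define $c$ by
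\begin{equation}\label{merge}
\frac1{c-x}=\frac{y}{a-x}+\frac{1-y}{b-x}.
\end{equation}
Then the conditional distribution of $x$ given $c$ is polyhedral. Its exponents at $a,b,c$ are $\theta_a-s$, $\theta_b-t$, $s+t$, a vertex with exponent zero being omitted. The other vertices and exponents are unchanged.
\end{lemma}

{\bf Proof}. From (\ref{merge}) we find
$$
y=\frac{(b-c)(a-x)}{(b-a)(c-x)},\qquad 1-y=\frac{(c-a)(b-x)}{(b-a)(c-x)},\qquad
\frac{\partial y}{\partial c}=-\frac{(a-x)(b-x)}{(b-a)(c-x)^2}.
$$
So, if $p$ is the density of $x$, the joint density of $(x,c)$ is proportional to
$$
p(x)\,|x-a|^{2s}|x-b|^{2t}|x-c|^{-2(s+t)}\cdot|c-b|^{2s-2}|c-a|^{2t-2}.\qquad\Box
$$

\medskip

{\bf Proof of Theorem \ref{th2}}. We may assume that the vertices $a_1,\dots,a_r$ of $\mu$ are finite. Let $x$ have distribution $\mu$. We apply Lemma \ref{le5} several times. At step $l$ it is applied to the conditional distribution of $x$ given $c_1,\dots,c_{l-1}$, with a new independent random variable $y_l$, and it produces a vertex $c_l$. The vertices are random and almost surely distinct, while the exponents are not random.

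Suppose that at least four vertices are present. The sum of the two smallest exponents is less than $1$, unless there are exactly four exponents and all equal $1/2$. Taking these two exponents as $s$ and $t$, we lower the number of vertices by one. In the exceptional case we first make a step with $s=1/2$, $t=1/4$, which gives the exponents $1/4,1/2,1/2,3/4$. If $r=3$, we make a single step with $s=\theta_a$ and a small $t$. In every case, after $m$ steps, where $1\le m\le r-2$, the conditional distribution of $x$ given $c=(c_1,\dots,c_m)$ has three vertices, and $c_m$ is one of them.

Let $T_c$ be the M\"obius transformation that takes $0,1,\infty$ to these three vertices. It depends rationally on $c$. The conditional distribution of $T_c^{-1}(x)$ given $c$ is a polyhedral distribution $\nu$ with vertices $0,1,\infty$ and fixed exponents. Hence $T_c^{-1}(x)$ is independent of $c$. By (\ref{merge}), each $c_l$ is a M\"obius function of $y_l$ when $x,c_1,\dots,c_{l-1}$ are fixed and generic. Therefore the map
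\begin{equation}\label{Phi}
\Phi(x,y_1,\dots,y_m)=(T_c^{-1}(x),c_1,\dots,c_m)
\end{equation}
is birational.

Take one more independent random variable $x^*$ with distribution $\nu$. Put $n=m+2$ and $(\xi_1,\dots,\xi_n)=(x,y_1,\dots,y_m,x^*)$. Interchanging $T_c^{-1}(x)$ and $x^*$ does not change the distribution of $(T_c^{-1}(x),c,x^*)$. So the birational involution
$$
F(x,y,x^*)=\big(\Phi^{-1}(x^*,c),\ T_c^{-1}(x)\big),\qquad c=c(x,y),
$$
preserves the distribution of $(\xi_1,\dots,\xi_n)$.

It remains to check that $F$ mixes $x$. By induction, (\ref{merge}) gives
$$
\frac1{c_m-x}=\sum_{k=1}^r\frac{\lambda_k(y)}{a_k-x},
$$
where the $\lambda_k$ are polynomials that are nonnegative on $(0,1)^m$, and at least two of them are positive there. As a function of $x$, the right side has at least two poles for generic $y$. So $c_m$ depends on $x$. Consequently $F_1=T_c(x^*)$ depends on $x$ as well as on $x^*$. $\Box$

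\begin{remark}
The construction carries over to quaternion random variables with densities $C\prod|x-a_k|^{-4\theta_k}$, where the $\theta_k$ are as in (\ref{poly}). In (\ref{merge}) the factors $y$ and $1-y$ are placed on the left. The formulas for $|y|$ and $|1-y|$ remain valid, and the Jacobian of $c\mapsto y$ is the fourth power of its conformal factor. We do not have a quaternion analogue of Theorem \ref{th1}.
\end{remark}

\section{The least number of random variables}\label{s4}

For a polyhedral distribution $\mu$, denote by $n(\mu)$ the least $n$ for which condition $(i)$ of Corollary \ref{cor} holds. The construction of Section \ref{s3} is optimal for typical exponents.

\begin{theorem}\label{th3}
Let $\mu$ be a polyhedral distribution whose exponents $\theta_1,\dots,\theta_r$ are linearly independent over $\mathbb Q$. Then $n(\mu)=2$ for $r=3,4$, and $n(\mu)=r-1$ for $r\ge5$.
\end{theorem}

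The lower bound adapts two classical arguments: the estimate of the rank of a web by jets (see \cite{PP}), and the monodromy argument behind the uniform position principle \cite[Chapter III]{ACGH}. Webs were applied to preservation of independence in \cite{Gy}.

\medskip

{\bf Proof}. 1. \emph{The upper bound.} No sum of some of the $\theta_k$ equals $1/2$. So for $r\ge4$ the construction of Section \ref{s3} takes $m=r-3$ steps, and $n(\mu)\le r-1$. For $r=3,4$ we have $m=1$. Then the map (\ref{Phi}) itself preserves independence and mixes $x$, so $n(\mu)=2$.

2. \emph{The inequality $n\ge r-2$.} Let condition $(i)$ hold. By Theorem \ref{th1} we may assume that $F$ is irreducible and that all $p_j$, $q_i$ are polyhedral, with finite vertices $a_{jk}$, $b_{ik}$ and exponents $\theta_{jk}$, $\tilde\theta_{ik}$. The logarithmic derivative of (\ref{eq}) is
$$
\sum_{j,k}\theta_{jk}\,d\log(z_j-a_{jk})-\sum_{i,k}\tilde\theta_{ik}\,d\log(F_i-b_{ik})=-d\log J .
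$$
The forms $d\log f$, where $f$ runs over non-proportional irreducible polynomials, are linearly independent. So this identity is equivalent to a system of linear equations for the exponents, with integer coefficients and integer right sides. Applying any $\mathbb Q$-linear map $\ell:\mathbb R\to\CC$ with $\ell(1)=0$, we get
\begin{equation}\label{abel}
\omega:=\sum_{j,k}\ell(\theta_{jk})\,d\log(z_j-a_{jk})=\sum_{i,k}\ell(\tilde\theta_{ik})\,d\log(F_i-b_{ik}).
\end{equation}
These forms $\omega$ constitute a complex vector space $V$. Write (\ref{abel}) as $\omega=\sum f_j(z_j)dz_j=\sum g_i(F_i)dF_i$. By the assumption on $\mu$, the $\ell(\theta_{1k})$ can be any numbers with sum zero. Hence $f_1=P(z_1)/\prod_k(z_1-a_{1k})$, where $P$ can be any polynomial of degree at most $r-2$. In particular, $\dim V\ge r-1$.

Fix a generic point $z$, and let a nonzero $\omega\in V$ vanish at $z$. The lowest nonconstant term in the Taylor expansion of a primitive of $\omega$ has some degree $d\ge2$. By (\ref{abel}) it can be written in two ways:
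$$
\sum_j\rho_jh_j^d=\sum_i\tilde\rho_i\,(Mh)_i^d,\qquad h\in\CC^n,
$$
where some $\rho_j$ is nonzero. If $d\ge3$, differentiate $d-2$ times in this $h_j$. We obtain an equality $R=M^T\tilde RM$ with diagonal $R$, $\tilde R$ and with $R$ of rank one, contrary to Lemma \ref{le1}. So $d=2$, and by the same lemma all $\rho_j$ are nonzero. The linear functional $\omega\mapsto f_1'(z_1)$ is therefore injective on the space of forms in $V$ that vanish at $z$. It follows that $\dim V\le n+1$, and $n\ge r-2$.

3. \emph{The case $n=r-2\ge3$ is impossible.} In this case $\dim V=n+1$, and $\omega\mapsto P$ identifies $V$ with the polynomials of degree at most $n$. At a generic point $z$ the evaluation map $V\to T_z^*\CC^n$ is onto. Its kernel is spanned by a form with a nondegenerate zero at $z$. By the implicit function theorem, each $\omega$ in an open subset of $V$ has a zero $z(\omega)$ near $z$, depending holomorphically on $\omega$. Put $w(\omega)=F(z(\omega))$. We work near a generic point of this open subset.

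The functionals $\omega\mapsto f_j(z_j)$ and $\omega\mapsto g_i(w_i)$ define $2n$ rational maps $\kappa_j,\tilde\kappa_i:\Sph\to\mathbb P(V^*)$. Regard $\omega$ as a hyperplane in $\mathbb P(V^*)$. It contains the $n$ \emph{source points} $\kappa_j(z_j(\omega))$ and the $n$ \emph{target points} $\tilde\kappa_i(w_i(\omega))$. As $\omega$ ranges over an open set, none of the $2n$ maps is constant. The $2n$ points are distinct, because the evaluation map is onto and the vectors $\partial/\partial z_j$, $\partial/\partial w_i$ are pairwise non-proportional, $M$ being irreducible. The image $\Gamma$ of $\kappa_1$ is a rational normal curve. It meets the hyperplane $\omega$ in $n$ points, which correspond to the roots of $P$.

We claim that any two of these $n$ points can be interchanged by continuation along a loop in $V$ under which all the germs $z_j(\omega)$, $w_i(\omega)$ corresponding to other points return to themselves. Indeed, the germs can be continued along any path of hyperplanes that are tangent to none of the $2n$ image curves and avoid a certain finite set. This set consists of the singular points of the union of the curves and the critical values of the $2n$ maps. Let $\omega_0$ be a generic tangent hyperplane to $\Gamma$, so that its polynomial has one double root. It avoids the finite set, since the discriminant is irreducible and nonlinear. By biduality it is tangent to none of the curves other than $\Gamma$. The space of ordered roots remains connected when a proper algebraic subset is removed. So we can approach $\omega_0$ along a path on which the two chosen roots come together, go once around the discriminant near $\omega_0$, and return along the same path. The germs corresponding to the other points are holomorphic at $\omega_0$ as maps into $\Sph$. This proves the claim.

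The relations $w=F(z)$ and $z=F^{-1}(w)$ persist under continuation. Hence such a transposition moves a source point if and only if it moves a target point. One of the $n$ points on $\Gamma$ is the source point $\kappa_1(z_1(\omega))$. Transposing it with each of the others, we see that the other $n-1\ge2$ points are all target points. The transposition of two of them then moves no source point. This contradiction shows that $n\ge r-1$ for $r\ge5$. $\Box$

\section{The Heyde theorem for birational statistics}\label{s5}

Heyde's theorem \cite[\S\,13.4.1]{KLR} replaces the independence of two linear forms by the symmetry of a conditional distribution. For complex random variables and the forms $\xi_1+\xi_2$, $\xi_1+\alpha\xi_2$, $\alpha\ne-1$, it was studied in \cite{Fe}. Given a birational map $F=(F_1,F_2)$ of $\CC^2$, consider the birational involution $\Psi=F^{-1}\circ(F_1,-F_2)$. For the above forms with $\alpha\ne1$, the condition $\alpha\ne-1$ means exactly that $\Psi$ mixes the variables.

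\begin{theorem}\label{th4}
Let $\xi_1,\xi_2$ be independent complex random variables having densities. Let $F$ be a birational map of $\CC^2$ for which $\Psi$ mixes the variables. If the conditional distribution of $F_2(\xi_1,\xi_2)$ given $F_1(\xi_1,\xi_2)$ is symmetric, then $\xi_1$ and $\xi_2$ are both M\"obius--Gaussian or both polyhedral. Each of the two cases occurs.
\end{theorem}

{\bf Proof}. The symmetry means that $\Psi$ preserves the distribution of $(\xi_1,\xi_2)$. The first assertion follows from Theorem \ref{th1} applied to $\Psi$. For a Gaussian example take $F=(z_1+z_2,z_1-2z_2)$, a centred Gaussian $\xi_2$ with a density, and $\xi_1$ distributed as $\sqrt2\,\xi_2$.

For a polyhedral example let $\xi_1$ have finite vertices $a_1,\dots,a_4$ with exponents $2/3,2/3,1/3,1/3$, and let $\xi_2$ have distribution $B(1/3,1/3)$. Define $F_1=c$ by (\ref{merge}) with $x=z_1$, $y=z_2$, $a=a_3$, $b=a_4$. Let $F_2$ be the image of $z_1$ under the M\"obius transformation taking $a_1,a_2,c$ to $1,-1,\infty$. By Lemma \ref{le5} the conditional density of $F_2$ is proportional to $|w^2-1|^{-4/3}$, which is symmetric.

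The component $\Psi_1$ is the image of $z_1$ under the M\"obius involution that interchanges $a_1$, $a_2$ and fixes $c$. It depends on $z_1$, since it equals $a_2$ at $z_1=a_1$ and $a_1$ at $z_1=a_2$. For generic fixed $z_1$, the value of $\Psi_1$ determines this involution, and so leaves at most two possibilities for $c$. Hence $\Psi_1$ also depends on $z_2$. $\Box$

\end{document}
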